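# On the agreement of regression model selection criteria for arbitrary designs and correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when weighted GCV, AIC, FPE and related criteria select exactly the same subset of $p$ regressors from $n$ correlated observations. Suppose that the errors have bounded Fisher information, the full model is a candidate and has bounded bias per observation, and the weight matrix is known or is estimated to within a bounded factor from the full-model residuals. Then six classical criteria disagree with probability $O(p^3/n)$, uniformly over full-rank designs and regression coefficients. The exponent $1/3$ is sharp. For thirteen of the fifteen pairs of criteria, normal errors and $n^{1/3}\log^{11}n\le p=o(n)$, there are designs on which all-subsets selection disagrees with probability tending to one. For the pair AIC and FPE, the critical exponent is $1/2$.

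**Keywords** Best subset selection · Collinearity · Correlated errors · Generalized cross-validation · Sensitivity analysis

## 1 Introduction

Let the observations follow

$$y=f+\epsilon,\qquad E(\epsilon)=0,\qquad \mathrm{Var}(\epsilon)=\sigma^2V^{-1},$$

and let $X$ be an $n\times p$ design matrix of rank $p<n$. For a subset $\lambda$ of $\{1,\dots,p\}$, denote by $R_\lambda$ the weighted residual sum of squares from regressing $y$ on the columns in $\lambda$. In this model the criteria of Wei (2009, Sect. 4.1) are

$$W(\lambda)=\frac{R_\lambda/\psi}{\phi(|\lambda|/\psi)},\qquad \phi(x)=1-2x+O(x^2), \tag{1}$$

where the normalizer $\psi$ is the sample size or another function of the weight matrix. Wei lists six choices of $\phi$:

1. GCV: $\phi(x)=(1-x)^2$,
2. AIC: $\phi(x)=e^{-2x}$,
3. Rice's T: $\phi(x)=1-2x$,
4. FPE: $\phi(x)=(1-x)/(1+x)$,
5. Shibata's S: $\phi(x)=1/(1+2x)$,
6. Hocking's U: $\phi(x)=(1-x)(n-1-nx)/(n-1)$.

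Wei shows that their expectations have similar properties and finds almost identical values in simulations. The comparison of the criteria, and their sensitivity, are left for future work. A user, however, reports a subset rather than an expected value. How many regressors can be searched before the choice of $\phi$ changes that subset?

For fixed $p$, the limiting selection probabilities of such criteria were obtained by Nishii (1984). For growing $p$, Shibata (1981), Li (1987) and Shao (1997) give conditions under which the selected models have asymptotically minimal loss. This does not imply that the models coincide. When $p$ is proportional to $n$, GCV and AIC can perform very differently (Leeb 2008).

The dependence of best subset selection on its penalty has also been studied through degrees of freedom. Mikkelsen and Hansen (2018) express the derivative of the expected model size as a boundary integral. Tibshirani and Rosset (2019) bound the search degrees of freedom by $2.29p$. To our knowledge, no sharp bound on the probability of disagreement is available for arbitrary designs.

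A rough count for an orthogonal design suggests the threshold $p\approx n^{1/2}$. A variable is retained when its squared standardized coefficient exceeds a cutoff near 2. The cutoffs of two criteria differ by about $p/n$, so about $p^2/n$ variables fall between them. We show that for general designs the threshold is instead $n^{1/3}$, up to logarithmic factors.

Section 2 gives a finite-sample sensitivity bound and shows that it is nearly attained. Section 3 applies these results to the six criteria and to estimated correlations. Section 4 discusses the limitations, and Sect. 5 contains the proofs.

## 2 Agreement of weighted selection criteria

### 2.1 Weights, penalties and assumptions

Write $\|x\|_A^2=x^\top Ax$. The residual sums of squares are computed with one positive definite weight matrix $\hat V$, common to all subsets:

$$R_\lambda=\min_\gamma\|y-X_\lambda\gamma\|_{\hat V}^2 .$$

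Minimizing (1) is the same as minimizing

$$\log R_\lambda+a(|\lambda|), \tag{2}$$

with $a(l)=-\log\phi(l/\psi)$. Any function $a$ on $\{0,\dots,p\}$ will be called a penalty, and $\Delta a(l)=a(l)-a(l-1)$. The minimum is taken over a fixed list of subsets that contains the full set, for example all subsets. The following assumptions are used.

**(A1)** The vector $V^{1/2}\epsilon/\sigma$ has a continuously differentiable density. The largest eigenvalue of its Fisher information matrix for location is at most $\mathcal I$, where $\mathcal I\ge1$.

**(A2)** The matrix $\hat V$ and the penalties may depend on $y$, but they are unchanged when $y$ is replaced by $y+X\gamma$. The ratio of the extreme eigenvalues of $V^{-1}\hat V$ is at most a constant $\omega$.

The bias of the full model enters through

$$\tau^2=1+\min_\gamma\frac{\|f-X\gamma\|_V^2}{n\sigma^2}.$$

For normal errors, known $V$ and a correct full model, $\mathcal I=\omega=\tau=1$.

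### 2.2 Properties of the selected subset

**Theorem 1** *Assume (A1) and (A2). Let $\nu\ge1$ and $\delta>0$ be constants, and let $a$ be a nondecreasing penalty with $a(p)-a(0)\le\nu p/n\le1/5$. Consider all penalties $a'$ such that*

$$\Delta a(l)\le\Delta a'(l)\le(1+\delta)\Delta a(l),\qquad l=1,\dots,p. \tag{3}$$

*Let $\underline l$ and $\bar l$ be the smallest and largest sizes that they select, and put $K=\tau\sqrt{\nu\omega\mathcal I}$. Then, for every $l$,*

$$P(\underline l\le l<\bar l)\le5K\delta p, \tag{4}$$

*and*

$$P(\text{they do not all select the same subset})\le E(\bar l-\underline l)\le5K\delta p^2. \tag{5}$$

Neither the conditioning of $X$ nor the size of the coefficients appears in these bounds. Passing from (4) to (5) costs a factor $p$, because every possible size is counted. The next theorem shows that this factor is needed.

**Theorem 2** *Let the errors be normal, let $\hat V=V$ be any positive definite matrix, let $\psi=n$, and let all subsets be candidates. Suppose that $p\to\infty$ and $p=o(n)$, and put $p_*=\min(p,n^{1/2})$.*

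*Let $\phi_1,\phi_2$, which may depend on $n$, be positive, convex and twice continuously differentiable on $[0,p/n]$. Assume that $g_i=-\phi_i'/\phi_i$ satisfies $g_i(0)\to2$ and has a uniformly bounded derivative. Assume also that*

$$g_1\ge(1+\delta)g_2\ \text{ on }\Big[\frac p{2n},\frac pn\Big],\qquad\text{where}\quad \frac{\log^{31}p_*}{p_*^2}\le\delta\le\frac1{p_*}. \tag{6}$$

*Then there are designs $X$ of rank $p$ and means $f=X\beta$ for which the sizes $l_1,l_2$ selected by the two criteria satisfy*

$$P\Big(|l_1-l_2|\ge\frac{\delta p_*^2}{\log^{31}p_*}\Big)\to1 .$$

*In particular, the selected subsets differ with probability tending to one.*

Take $\phi_2(x)=e^{-2x}$ and $\phi_1=\phi_2^{1+\delta}$. For $p\le n^{1/2}$ and $\delta$ in the range (6), the bound on $E(\bar l-\underline l)$ is then attained up to a power of $\log p$.

Theorem 2 rests on a property of the concave, piecewise linear function

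$$F(t)=\min_\lambda\{R_\lambda+t|\lambda|\}, \tag{7}$$

where the minimum is over all subsets. Its slope is the size of the minimizing subset.

**Proposition 1** *Let $q$ be a large integer, $t_0\in[1.9,2.1]$ and $\chi=q^{-2}\log^2q$. There are a design $X$ of full column rank with $O(q\log^{13}q)$ rows, and a vector $\beta$, with the following property. If $y=X\beta+\epsilon$ with standard normal errors and identity weights, then, with probability tending to one uniformly in $t_0$,*

$$2F(t)-F(t-\eta)-F(t+\eta)\ge\frac{\eta^2}{3\chi}-\chi \tag{8}$$

*for all intervals $[t-\eta,t+\eta]\subset[t_0-1/q,\,t_0+1/q]$.*

Thus, ignoring logarithms, best subset selection can pass through $q$ different sizes while $t$ crosses a prescribed interval of length $1/q$.

## 3 Applications

### 3.1 The six classical criteria

**Corollary 1** *Let $\psi=n$.*

*(i) Assume (A1), (A2) and $p\le n/10$. The six criteria all select the same subset with probability at least*

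$$1-36\,\tau\sqrt{\omega\mathcal I}\;p^3/n .$$

*If $\tau,\omega,\mathcal I$ are bounded, AIC and FPE disagree with probability $O(p^4/n^2)$, and GCV and U disagree with probability $O(p^2/n)$.*

*(ii) Let the errors be normal with known $V$, and let all subsets be candidates. Take any pair of the six criteria other than (AIC, FPE) and (GCV, U). If $n^{1/3}\log^{11}n\le p=o(n)$, there are full-rank designs and means $X\beta$ for which the pair disagrees with probability tending to one. The same holds for (AIC, FPE) if $n^{1/2}\log^{16}n\le p=o(n)$.*

*Proof.* All six functions $\phi$ are convex. With $g=-\phi'/\phi$, the increment $\Delta a(l)$ is the integral of $g$ over $[(l-1)/n,l/n]$. The functions $g$ are as follows.

| Criterion | $g(x)$ | $k$ in $g(x)/2=1+kx+O(x^2+1/n)$ |
|---|---|---|
| T | $2/(1-2x)$ | 2 |
| U | $1/(1-x)+1/(1-x-1/n)$ | 1 |
| GCV | $2/(1-x)$ | 1 |
| FPE | $2/(1-x^2)$ | 0 |
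| AIC | $2$ | 0 |
| S | $2/(1+2x)$ | −2 |

Every increment lies between $2/(n+2p)$ and $2/(n-2p)$. Theorem 1 therefore applies with $a(l)=2l/(n+2p)$, $\nu=2$ and $\delta=5p/n$. For (AIC, FPE) it applies with $\delta=O(p^2/n^2)$, and for (GCV, U) with $\delta=O(1/n)$. This proves (i).

For a pair with different values of $k$, ordered suitably, (6) holds with $\delta=\min\{p/(4n),1/p_*\}$ for large $n$. For (FPE, AIC) it holds with $\delta=\min\{p^2/(4n^2),1/p_*\}$. Theorem 2 gives (ii). ∎

### 3.2 Estimated correlation and the choice of normalizer

Suppose that $\epsilon$ is an invertible linear transformation of $n$ independent, standardized innovations. Then $V^{1/2}\epsilon/\sigma$ is an orthogonal transformation of the innovations. Hence (A1) holds when their densities are continuously differentiable with Fisher information at most $\mathcal I$. Logistic innovations and Student innovations of finite variance are examples.

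For stationary normal AR(1) errors with $|\alpha|\le\alpha_0<1$, let $\hat\alpha$ be any estimate computed from the least squares residuals of the full model and truncated to $[-\alpha_0,\alpha_0]$. The usual tridiagonal matrix $V(\alpha)$ has its eigenvalues in $[(1-\alpha_0)^2,(1+\alpha_0)^2]$. Thus $\hat V=V(\hat\alpha)$ satisfies (A2) with $\omega=\{(1+\alpha_0)/(1-\alpha_0)\}^4$, whether or not $\hat\alpha$ is consistent.

Wei's three normalizers are $n$, $\mathrm{Tr}(\hat V)$, and the number of principal components of $\hat V$ that explain 90% of its trace. In this example each lies between $n/5$ and $2n$. For any one of them, (3) covers the six criteria with $\delta=O(p/n)$. They again disagree with probability $O(p^3/n)$.

### 3.3 Multivariate linear regression

Several regressions with correlated errors can be stacked into one model with a block diagonal design, as in Wei (2009, Sect. 4.3). Theorem 1 applies with $n$ the total number of observations and $p$ the total number of columns. A covariance estimate formed from the residuals of the separate full models has the invariance required in (A2), so only its eigenvalue bound needs to be imposed.

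## 4 Concluding discussion

When $\tau,\omega,\mathcal I$ are bounded and $p=o(n^{1/3})$, the choice among the six criteria asymptotically has no effect on the selected subset, however collinear the design. It then also has no effect on the fitted values or their loss. Slightly above $n^{1/3}$, no such statement holds for all designs.

The designs in Theorem 2 are artificial and extremely ill conditioned, with very large coefficients. They determine the worst case and should not be read as typical. The powers of the logarithm have not been optimized, and the range between $n^{1/3}$ and $n^{1/3}\log^{11}n$ is not settled. For the pair (GCV, U), only the upper bound is proved. Re-estimating the correlation separately for each subset is not covered by (A2).

## 5 Appendix: Proofs

### 5.1 Appendix A: Proof of Theorem 1

The data will be moved a short distance towards the selected fit. Moving a point towards its nearest point in a set is a classical device of approximation theory (Stechkin 1963).

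We may assume $\delta\le1/4$, since otherwise (4) is trivial. After a linear transformation, we may also assume $V=I$ and $\sigma=1$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $\|\cdot\|_{\hat V}$.

Let $L$ be the column space of $X$, and fix the component $y_2$ of $y$ that is Euclidean-orthogonal to $L$. Almost surely $y_2\ne0$. By (A2), fixing $y_2$ fixes $\hat V$, $a$ and the full-model residual sum of squares $Q>0$. The $\hat V$-projection $z$ of $y$ on $L$ is a fixed translate of $y-y_2$, and

$$R_\lambda=Q+\|z-P_\lambda z\|^2,$$

where $P_\lambda$ is the $\hat V$-projection on the span $L_\lambda$ of $X_\lambda$.

*Reduction to two penalties.* For a given penalty, a tie between two subsets is a nontrivial polynomial equation in $z$. Hence $a$ and $(1+\delta)a$ have unique minimizers for almost every $z$.

If $a'$ satisfies (3), then $a'-a$ is nondecreasing. A minimizer for $a'$ therefore either equals the minimizer for $a$ or has smaller size. Likewise, it either equals the minimizer for $(1+\delta)a$ or has larger size. Thus $a$ selects size $\bar l$, the penalty $(1+\delta)a$ selects size $\underline l$, and all selections coincide when $\underline l=\bar l$. This holds for every $\delta$, so (5) follows by summing (4) over $l=0,\dots,p-1$.

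*The contraction.* Let $U$ be the set of $z$ at which $(1+\delta)a$ has a unique minimizer $\lambda$. For $z\in U$ put

$$\mu=P_\lambda z,\qquad r=z-\mu,\qquad T_sz=z-sr,\qquad 0<s\le\eta:=2\delta .$$

Comparison with the full model gives

$$\|r\|^2\le Q\{e^{(1+\delta)\nu p/n}-1\}\le1.5\,\nu Qp/n\le0.3\,Q. \tag{9}$$

We claim that

$$\bar l(T_\eta z)\le\underline l(z). \tag{10}$$

Let primes denote values at $z'=T_\eta z$. For every $x\in L$,

$$\|z'-x\|^2-\|z'-\mu\|^2=(1-\eta)\{\|z-x\|^2-\|z-\mu\|^2\}+\eta\|x-\mu\|^2 .$$

Since $P_\lambda z'=\mu$, it follows that $R'_\lambda-R'_A\le(1-\eta)(R_\lambda-R_A)$ for every candidate $A$. By (9), $\|r\|^2\le R_\lambda/4$, and so

$$R'_\lambda\ge R_\lambda-2\eta\|r\|^2\ge(1-\delta)R_\lambda\ge(1-\eta)(1+\delta)R_\lambda .$$

Let $|A|>|\lambda|$ and $D=a(|A|)-a(|\lambda|)\ge0$. The optimality of $\lambda$ gives

$$R_\lambda-R_A<R_\lambda(1-e^{-(1+\delta)D})\le(1+\delta)R_\lambda(1-e^{-D}).$$

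Together these inequalities yield $R'_\lambda-R'_A<R'_\lambda(1-e^{-D})$. Thus at $z'$ the penalty $a$ strictly prefers $\lambda$ to $A$, which proves (10).

*Injectivity.* On the part of $U$ where $\lambda$ is selected, $T_s$ is linear with determinant $J_s=(1-s)^{p-|\lambda|}>0$. Suppose that $T_sz_1=T_sz_2$ for two points with different selected subsets. Then

$$z_1-\mu_2=sr_1+(1-s)r_2,\qquad z_2-\mu_1=(1-s)r_1+sr_2 .$$

Put $\zeta(r)=\log(Q+\|r\|^2)$. Adding the two strict optimality inequalities cancels the penalties and gives

$$\zeta(r_1)+\zeta(r_2)<\zeta\{sr_1+(1-s)r_2\}+\zeta\{(1-s)r_1+sr_2\}.$$

However, $\zeta$ is convex on the ball $\|r\|^2\le Q$, which contains $r_1$ and $r_2$ by (9). This contradiction shows that $T_s$ is injective on $U$.

*Change of variables.* Let $h(z)$ be the joint density of $y$, regarded as a function of $z$ with $y_2$ fixed. Let $\mathcal E=\{z\in U:\underline l(z)\le l\}$. We have $1-\eta p\le J_\eta\le J_s$ and

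$$h(T_\eta z)\ge h(z)-|r|\int_0^\eta|\nabla h(T_sz)|\,ds .$$

Using the injectivity of $T_\eta$ and of each $T_s$,

$$\int_{T_\eta\mathcal E}h=\int_{\mathcal E}h(T_\eta z)J_\eta\,dz\ge\int_{\mathcal E}h-\eta p\int_Lh-\eta\sup_U|r|\int_L|\nabla h| .$$

Since $Q\le\|y_2\|^2$, (9) and (A2) give $|r|^2\le1.5\,\nu\omega|y_2|^2p/n$. Also $E|y_2|^2\le n\tau^2$. The gradient is taken along the $p$-dimensional space $L$, so $E|\nabla\log h|^2\le\mathcal Ip$.

Integrating over $y_2$, and using (10) and the Cauchy–Schwarz inequality, we obtain

$$P(\underline l\le l)-P(\bar l\le l)\le2\delta p(1+\sqrt{1.5}\,K)\le5K\delta p .$$

The left side equals $P(\underline l\le l<\bar l)$. ∎

### 5.2 Appendix B: Proof of Theorem 2

It suffices to treat $V=I$ and $\sigma=1$, because the design and the mean can then be multiplied by $\sigma V^{-1/2}$. Apply Proposition 1 with

$$q=\lfloor p_*/\log^{14}p_*\rfloor,\qquad t_0=(1-p/n)\,g_2(p/n)\to2 .$$

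The resulting design has $o(p_*)$ rows and $p'=o(p_*)$ columns, and $\chi\sim p_*^{-2}\log^{30}p_*$.

Add $p-p'$ columns that are coordinate vectors on new rows, each with coefficient $n$. Then add zero rows until there are $n$ rows. With probability tending to one, both criteria retain all the added columns, as does (7) for $t\le3$. On that event $p-p'\le l_i\le p$. Moreover, for $t\le 3$ the function $F$ has changed only by an affine function, so (8) is preserved.

Let $R_i$ be the residual sum of squares of the subset selected by criterion $i$. By optimality and the convexity of $\phi_i$, every $\lambda$ satisfies

$$R_\lambda\ge R_i\frac{\phi_i(|\lambda|/n)}{\phi_i(l_i/n)}\ge R_i-t_i(|\lambda|-l_i),\qquad t_i=\frac{R_i\,g_i(l_i/n)}n . \tag{11}$$

The selected subset therefore solves (7) at $t_i$, and $l_i$ is a supergradient of $F$ there.

The full-model residual sum of squares $Q$ is $\chi^2_{n-p}$ distributed, and $Q\le R_2\le Q\{1+O(p'/n)\}$. Hence

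$$t_2=t_0+O_P(n^{-1/2})=t_0+o_P(1/q).$$

Since $\delta=o(1/q)$, inequality (8) applies to $[t_2,t_2+\delta]$ with probability tending to one.

Suppose that on these events $|l_1-l_2|<\delta p_*^2/\log^{31}p_*$. Then $|l_1-l_2|/n=o(\delta)$. By (11) with $i=2$, we have $R_1\ge\{1-o(\delta)\}R_2$. By (6) and the boundedness of $g_2'$, we have $g_1(l_1/n)\ge\{1+\delta-o(\delta)\}g_2(l_2/n)$. As $t_2$ is close to 2, it follows that $t_1>t_2+\delta$.

Concavity of $F$ and (8), with $\eta=\delta/2$, now give

$$l_2-l_1\ge\frac{2F(t_2+\eta)-F(t_2)-F(t_2+2\eta)}\eta\ge\frac\delta{6\chi}-\frac{2\chi}\delta .$$

By (6), $\delta/\chi\to\infty$. The right side is therefore asymptotic to $\delta p_*^2/(6\log^{30}p_*)$, which contradicts the supposition for large $n$. ∎

### 5.3 Appendix C: Proof of Proposition 1

Steps 1 and 2 construct a discrete minimization problem with the required curvature. Steps 3 to 5 turn it into a regression with only logarithmically more variables. Encoding discrete problems in subset selection goes back at least to Natarajan (1995). Here the encoding must also withstand noise in every row. Throughout, $|t-t_0|\le1/q$.

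**Step 1. A set at almost constant distance from a normal vector.** This step uses the pairwise independence argument of random linear coding (see Gallager 1968).

Let $\mathrm{vol}(s)$ be the volume of a ball of radius $s$ in $\mathbb R^q$. Let $M$ be the least integer with $2^M\mathrm{vol}(2\sqrt q)\ge q^q$, and define $d_0$ by $2^M\mathrm{vol}(d_0)=q^q$. Then $1\le M\le q\log_2q+1$ and $d_0\sim2\sqrt q$.

Take $c_0,\dots,c_M$ independent and uniform on $[0,q)^q$. Let $d$ be the distance from an independent $e\sim N(0,I_q)$ to the set of points

$$c(u,k)=c_0+\sum_{i=1}^Mu_ic_i-qk,\qquad u\in\{0,1\}^M,\quad k\in\mathbb Z^q .$$

Modulo $q\mathbb Z^q$, the $2^M$ points $c(u,0)$ are uniform and pairwise independent. Given $e$ and $s<q/2$, the number of them within toral distance $s$ of $e$ has mean $(s/d_0)^q$, and its variance is at most its mean.

Apply Markov's inequality at $s=d_0q^{-1/q}$ and Chebyshev's inequality at $s=d_0q^{1/q}$. With probability at least $1-2/q$,

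$$|d-d_0|\le3q^{-1/2}\log q. \tag{12}$$

By Fubini's theorem, we can fix $c_0,\dots,c_M$ so that the same probability bound holds over $e$ alone.

**Step 2. A discrete problem with large curvature.** For real $j\in[0,q]$ put

$$\Psi(j)=3q-t_0j+\chi(j-q/2)^2,\qquad r_j=d_0-\sqrt{\Psi(j)} .$$

Then $\Psi\asymp q$ and $r_j>0$. A *configuration* consists of $j\in\{0,\dots,q\}$, $u\in\{0,1\}^M$ and $k,v,v'\in\mathbb Z^q$ such that

$$|k_i|\le q^2,\qquad \|v\|\le q^3r_j,\qquad |v_i'|\le q^3 .$$

It determines $x=c(u,k)+q^{-3}v$ and $x_i'=q^2\,1\{i\le j\}+q^{-2}v_i'$. With a further standard normal vector $e'$, its cost is

$$\Lambda_t=\|e-x\|^2+\sum_{i=1}^q\min\{t,(e_i'-x_i')^2\}.$$

Let $H(t)$ be the least cost. Assume (12) and $|e_i|,|e_i'|\le q$ for all $i$.

The point $c(u,k)$ nearest to $e$ has $|k_i|\le M+3\le q^2$. For given $j$, the least value of $\|e-x\|$ thus lies between $d-r_j$ and $d-r_j+q^{-5/2}$. The upper bound follows by rounding the best real $v$ towards zero. In the second part of $\Lambda_t$, the first $j$ terms equal $t$, and each remaining term can be made at most $q^{-4}$. Therefore

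$$H(t)=\min_{j=0,\dots,q}\{D(j)+tj\}+O(q^{-2}),\qquad D(j)=\big\{d-d_0+\sqrt{\Psi(j)}\big\}^2 .$$

In particular, $H(t)\le4q$.

We have $(\sqrt\Psi)'=O(q^{-1/2})$ and $(\sqrt\Psi)''=O(q^{-3/2})$. By (12),

$$D'(j)=-t_0+2\chi(j-q/2)+O(q^{-1}\log q),\qquad \chi\le D''(j)\le3\chi .$$

Since $\chi q=q^{-1}\log^2q$, the minimum of $D(j)+tj$ over real $j\in[0,q]$ is interior. Its second derivative in $t$ is $-1/D''\le-1/(3\chi)$. Restricting $j$ to integers raises the minimum by at most $3\chi/8$. Hence

$$2H(t)-H(t-\eta)-H(t+\eta)\ge\frac{\eta^2}{3\chi}-\frac{3\chi}4-O(q^{-2}). \tag{13}$$

It remains to find a regression in which $F$ equals $H$ plus a concave function, up to $O(q^{-2})$.

**Step 3. Encoding by linear equations.** A variable is called binary if its value is 0 or 1. The condition that a linear form is an integer in $[0,B]$ can be expressed by linear equations in $O(\log B)$ binary variables: expand the form, and $B$ minus the form, in base two. The product of binary $b_1,b_2$ is the value $b_3$ in the unique binary solution of $b_1+b_2=2b_3+b_4$. Thus a product of two integers of size at most $B$ needs $O(\log^2B)$ binary variables.

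Represent $j$ by $q+1$ indicators with sum one. Write the constraint on $v$ as $\sum_iv_i^2\le\lfloor q^6r_j^2\rfloor$, whose right side is linear in those indicators. This gives an affine subspace $\mathcal A_0\subset\mathbb R^m$, with $q\le m=O(q\log^2q)$, whose binary points represent exactly the configurations. The vectors $x$ and $x'$ are affine functions on $\mathcal A_0$.

A regression can only charge a limited price for each non-binary variable. The following lemma ensures that leaving the set of configurations requires many of them. The first $m$ coordinates of a vector are called its *head*.

**Lemma 1** *For large $m$ there is an affine subspace $\mathcal B\subset\mathbb R^N$, with $N=O(m\log^3m)$, such that:*

*(i) every element of $\{0,1\}^m$ is the head of a binary point of $\mathcal B$;*

*(ii) every point of $\mathcal B$ with fewer than $m$ non-binary coordinates has a binary head.*

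*Proof.* We combine the divisibility test of square span programs (Danezis et al. 2014) with random isolating sets of the kind used by Komlós and Greenberg (1985).

Choose a prime $\pi\in(3m,6m]$. Over $\mathbb F_\pi$, let $L_1,\dots,L_m$ be the Lagrange polynomials for the nodes $1,\dots,m$, and let $Z(s)=\prod_{i=1}^m(s-i)$. Introduce two groups of real variables. The first is the head $b$. The second, $b'$, consists of $O(m\log m)$ base-two digits for the coefficients of a polynomial $A$ of degree at most $m-2$. Put $B=\sum_ib_iL_i$.

For each $s\in\mathbb F_\pi$, choose linear forms $\ell_s(b)$ and $\ell'_s(b')$, with coefficients in $\{0,\dots,\pi-1\}$, that reduce to $B(s)$ and $A(s)$ at integer arguments. Represent $Z(s)$ in the same range.

For each group, choose a list of $O(m\log^2m)$ subsets with the following property: every nonempty set $T$ of fewer than $m$ variables in the group meets at least $m$ members of the list in exactly one element. To obtain such a list, draw $Cm\log m$ random subsets of density $2^{-i}$ for each $i=1,\dots,\lceil\log_2m\rceil$. If $2^{i-1}\le|T|<2^i$, each subset at level $i$ succeeds with probability at least $1/8$. For large $C$, Hoeffding's inequality and a union bound over at most $m^{2m}$ sets $T$ show that a suitable list exists.

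Define $\mathcal B$ by the following tests. Each is written as linear equations in its own auxiliary variables, as described before the lemma.

- For each listed subset, the sum of its variables is an integer between zero and the size of the group.
- For each $s\in\mathbb F_\pi$, the forms $\ell_s,\ell'_s$ are integers in $[0,m^3]$, and $\ell_s(\ell_s-1)-Z(s)\ell'_s=\pi k_s$ for an integer $|k_s|\le m^6$.

The total number of variables is $O(m\log^3m)$. If $b$ is binary, then $Z$ divides $B(B-1)$, and taking $A$ to be the quotient proves (i).

For (ii), a test is satisfied whenever its auxiliary variables are all binary. So fewer than $m$ tests fail. If a group contained non-integer variables, some satisfied sum test would contain exactly one of them, which is impossible. Thus $b$ and $b'$ are integer vectors.

The polynomial $B(B-1)-ZA$ has degree at most $2m-2$ and vanishes at more than $2m$ points, so it is zero. Hence every $b_i$ is congruent to 0 or 1 modulo $\pi$. If some $b_i$ were non-binary, a satisfied sum test would contain exactly one such variable and would force $|b_i|\le m<\pi-1$. This is a contradiction. ∎

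Let $\mathcal A$ be the set of points of $\mathcal B$ whose head lies in $\mathcal A_0$, and let $E$ be its space of directions. Regard $x$, $x'$ and $\Lambda_t$ as functions on $\mathcal A$ that depend only on the head. Varying $k$ shows that the affine map $x$ is onto $\mathbb R^q$, so we can fix $w_0\in\mathcal A$ with $x(w_0)=0$. We shall also use the following fact.

(∗) *If $u\in E$ and fewer than $m$ coordinates of $u$ exceed $2q$ in absolute value, then the head of $u$ is bounded by a constant depending only on $q$ and $\mathcal A$.*

To see this, let $I$ omit fewer than $m$ indices, and let $u\in E$ vanish on $I$. If $w$ is a binary point of $\mathcal A$, then $w+su$ has a binary head for every real $s$, by (ii). So the head of $u$ is zero. Consequently, on $E$ the head is a linear function of the coordinates in $I$. There are finitely many sets $I$, and (∗) follows.

**Step 4. A truncated least squares problem.** Let $\kappa=\lceil\log^8q\rceil$. Take further independent standard normal variables $e''\in\mathbb R^N$ and $e_{ih}$, for $i\le N$ and $h\le\kappa$. For $\Omega\ge4q$, let $\Phi(t)$ be the minimum over $w\in\mathcal A$ of

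$$\Lambda_t(w)+\Big\|e''-\frac{w-w_0}\Omega\Big\|^2+\sum_{i,h}\min\big\{t,\ (e_{ih}-\Omega w_i)^2,\ (e_{ih}-\Omega(w_i-1))^2\big\}. \tag{14}$$

Put $\rho_i(s)=\sum_h\min\{t,(e_{ih}-s)^2\}$ and

$$G(t)=\min_{u\in E}\Big\{\|e''-\Omega^{-2}u\|^2+\sum_i\rho_i(u_i)\Big\}. \tag{15}$$

The function $G$ is concave, being a minimum of concave functions of $t$.

We work on the event where:

- (12) holds;
- all errors are at most $q$ in absolute value, and $\|e''\|^2\le2N$;
- for each $i$, the empirical distribution function of $e_{i1},\dots,e_{i\kappa}$ is uniformly within $(\kappa^{-1}\log N)^{1/2}$ of the normal one.

The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a uniform deviation greater than $s$ by $2e^{-2\kappa s^2}$ (Massart 1990). So this event has probability tending to one.

Each summand of $\rho_i$, as a function of $e_{ih}$, has total variation $2t\le6$. Hence, for all $s$,

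$$|\rho_i(s)-\kappa\bar\rho(s)|\le6\sqrt{\kappa\log N},\qquad \bar\rho(s)=E\min\{t,(e_{11}-s)^2\}.$$

By symmetry and unimodality of the normal density, $\bar\rho(s)\ge\bar\rho(0)$. Also $\bar\rho(0)\le1\le t-1/2$, while $\rho_i(s)=\kappa t$ for $|s|\ge2q$. If $u\in\mathbb R^N$ has at least $m$ coordinates exceeding $2q$ in absolute value, it follows for large $q$ that

$$\sum_i\rho_i(u_i)-\sum_i\rho_i(0)\ge\frac{\kappa m}2-12N\sqrt{\kappa\log N}>2N+5q . \tag{16}$$

Now fix $q$ and let $\Omega\to\infty$. We claim that, uniformly in $t$ and on the event above,

$$\Phi(t)=H(t)+G(t)+o(1). \tag{17}$$

For the upper bound, let $w^*$ be a binary point of $\mathcal A$ attaining $H(t)$, and let $u$ attain (15). Comparison with $u=0$, together with (16), shows that (∗) applies to $u$. Evaluate (14) at $w=w^*+u/\Omega$. The first term is $H(t)+o(1)$. The second is $\|e''-\Omega^{-2}u\|^2+o(1)$, because this norm is bounded. The third is at most $\sum_i\rho_i(u_i)$.

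For the lower bound, let $w$ minimize (14). Let $b_i$ be the element of $\{0,1\}$ nearest to $w_i$, and put $\tilde u_i=\Omega(w_i-b_i)$. Since $\Omega\ge4q$, the last term of (14) equals $\sum_i\rho_i(\tilde u_i)$. Evaluating (14) at $w^*$ gives

$$\Phi(t)\le4q+2N+\sum_i\rho_i(0)+o(1).$$

By (16), the set $I=\{i:|\tilde u_i|\le2q\}$ therefore omits fewer than $m$ indices.

The vector $b_I$ is within $O(1/\Omega)$ of the projection of $\mathcal A$ on the coordinates in $I$. That projection is closed, and there are finitely many pairs $(I,b_I)$. For large $\Omega$, there is therefore $w^\circ\in\mathcal A$ with $w^\circ_I=b_I$. Fix one such point for each pair, independently of $\Omega$.

By Lemma 1, the head of $w^\circ$ is binary, so $\Lambda_t(w^\circ)\ge H(t)$. The vector $u=\Omega(w-w^\circ)\in E$ agrees with $\tilde u$ on $I$. By (∗), $\Lambda_t(w)=\Lambda_t(w^\circ)+o(1)$. Outside $I$, we have $\rho_i(\tilde u_i)=\kappa t\ge\rho_i(u_i)$. The second term of (14) is bounded, and so again equals $\|e''-\Omega^{-2}u\|^2+o(1)$. Adding the three terms proves (17).

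Fix $\Omega$ so large that the error in (17) is at most $q^{-2}$.

**Step 5. The design matrix.** We use the correspondence between truncated squared loss and mean-shift parameters (see She and Owen 2011). Let $\theta\in\mathbb R^{\dim E}$ be linear coordinates for $w-w_0$. Since $x(w_0)=0$, expression (14) has the form

$$\|\epsilon^0-X_0\theta\|^2+\sum_{j=1}^{q+\kappa N}\min\big\{t,\ \mathrm{dist}^2(\epsilon_j-\ell_j(\theta),C_j)\big\}.$$

Here $\epsilon^0=(e,e'')$, the matrix $X_0$ has full column rank, and the $\ell_j$ are linear forms. Each $C_j$ is a set $\{c_j\}$ or $\{c_j,c_j'\}$ of real numbers, and $\kappa N$ of these sets have two elements.

Introduce a parameter $\xi_j$ for every $j$. When $C_j$ has two elements, introduce also a parameter $\xi_j'$ and a new standard normal error $\epsilon_j'$. For a large $\Theta$, define the coefficient vector $\gamma$ to have the entries

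$$\theta_i+\Theta,\qquad \xi_j-c_j,\qquad \xi_j-c_j'-\xi_j'/\Theta .$$

This is an invertible affine function of $(\theta,\xi,\xi')$. Let $\beta$ be its value at the origin, and define $X$ by

$$X(\gamma-\beta)=\big(X_0\theta,\ (\ell_j(\theta)+\xi_j)_j,\ (\xi_j')_j\big).$$

The matrix $X$ is nonrandom, has full column rank, and has $O(\kappa N)=O(q\log^{13}q)$ rows. For $y=X\beta+\epsilon$,

$$F(t)=\min_\gamma\big\{\|\epsilon-X(\gamma-\beta)\|^2+t\,\#\{i:\gamma_i\ne0\}\big\}.$$

Let $\Theta\to\infty$, with all errors bounded by $q$. The minimum stays bounded, and hence so does the minimizing $\theta$. The coefficients $\theta_i+\Theta$ are then nonzero and contribute $t\dim E$.

Given $\theta$, the problem separates over $j$. Put $s_j=\epsilon_j-\ell_j(\theta)$. An index with one coefficient contributes $\min\{t,(s_j-c_j)^2\}$. An index with two coefficients has four options:

| Coefficients set to zero | Least contribution |
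|---|---|
| neither | $2t$ |
| the first | $t+(s_j-c_j)^2$ |
| the second | $t+(s_j-c_j'-\epsilon_j'/\Theta)^2/(1+\Theta^{-2})$ |
| both | at least $\{\epsilon_j'-\Theta(c_j-c_j')\}^2$, which tends to infinity |

Consequently, $F(t)\to\Phi(t)+(\dim E+\kappa N)t$, uniformly in $t$ and in the bounded errors. Fix $\Theta$ so that the difference is at most $q^{-2}$. With probability tending to one,

$$F(t)=H(t)+G(t)+(\dim E+\kappa N)t+O(q^{-2})$$

for all $|t-t_0|\le1/q$. Since $G$ is concave and $q^{-2}=o(\chi)$, inequality (8) follows from (13). ∎
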